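# Two-Sided Screening with Waiting: The Exact Cost of Clearing at Every Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that sells a service at many quality levels has to find supply for the demand at each level. We determine what this costs when traders arrive at random and dislike waiting. Consumers and providers have private one-dimensional types, arrive at the same Poisson rate $\lambda$, and share a known linear waiting cost. We assume smooth, strictly regular types, a piecewise smooth static optimum, and no (virtual) surplus for the worst pair of types.

For both profit and welfare, the best dynamic mechanism falls short of the static benchmark by
$$(\Gamma+o(1))\,(\lambda\ln^2\lambda)^{1/3}$$
per unit of time. The constant $\Gamma$ is an explicit integral, and it is positive exactly when no finite static menu is optimal. The lower bound covers every online, Bayesian incentive compatible, individually rational mechanism, including those that ration, randomize, upgrade, or fix quality only at the time of matching. Posted menus attain the bound when their prices respond to the queues and waiting is reimbursed.

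When $\Gamma>0$, the optimal loss with $m$ fixed qualities is $\Theta(\lambda/m^2+(\lambda\ln^2\lambda)^{1/3})$. The number of qualities needed to reach the optimal order is therefore $\Theta((\lambda/\ln\lambda)^{1/3})$.

## 1 Introduction

A ride-hailing or freelance platform can screen its users more finely by adding service tiers. Each new tier is also a thinner market, in which a consumer may have to wait for a provider. The platform must weigh the gain from screening against the difficulty of clearing all these markets at once.

Liu, Ma, and Xiao (2026) solve the screening problem for a static market with a continuum of traders. Their optimal menus equate demand and supply at every quality, use only qualities at which the technological cost touches its convex minorant, and may contain a continuum of offers. They treat a limit on menu size as given, and they ask what survives once waiting, rationing, or upgrades are allowed.

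With individual arrivals, a continuum menu cannot be used as it stands, because two traders almost never choose the same quality from its continuous part. This leads to three questions.

1. *How much of the static optimum must a platform give up?*
2. *Can it do better with mechanisms more elaborate than menus?*
3. *How many qualities should a market of a given size offer?*

We answer them asymptotically for thick markets, under assumptions (A1)–(A3) of Section 2.

### 1.1 Our contribution and techniques

Write $\Lambda=(\lambda\ln^2\lambda)^{1/3}$. We illustrate the results with an instance from Liu, Ma, and Xiao.

**Example 1.1.** Qualities lie in $[0,1]$, the technological cost is $c(q)=q^2$, and both types are uniform on $[0,1]$. The optimal static profit is $(\ln 3)/8$, and no finite menu attains it.

**The optimal loss.** The smallest achievable loss is $(\Gamma+o(1))\Lambda$, where
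$$\Gamma=\Big(\frac{2}{\pi^4}\Big)^{1/3}\int_0^1k(x)^{1/3}\,dx$$
and $k(x)$ measures the cost of mismatching traders near rank $x$ (Theorem 3.1). Demand and supply fluctuate at every resolution of the quality line, and all resolutions contribute to the leading term. Their combined effect is governed by a nonlinear heat equation, which we solve in closed form. For the lower bound, we build a potential function from this solution and the harmonic extension of the queue.

**Asymptotically optimal menus.** Posted two-sided menus attain the constant $\Gamma$ (Proposition 4.1). They use only contact qualities of the convexified cost, and they match only traders who chose the same quality. So the static structure survives to leading order, and rationing, lotteries, and upgrades can save only $o(\Lambda)$. The policy groups qualities into nested bands and uses prices to balance the sub-bands of each band. It responds most strongly inside bands whose total imbalance is small.

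**Limited menus and market thickness.** If $\Gamma>0$, the optimal loss with $m$ fixed qualities is $\Theta(\lambda/m^2+\Lambda)$ (Theorem 5.1). In an asymptotically optimal mechanism, waiting accounts for two thirds of the loss (Corollary 5.2).

**Example 1.1 (cont.).** For profit, $k(x)=(1-2x)/(2x^2)$ on $[1/6,1/2]$ and $k=0$ elsewhere, so $\Gamma\approx0.109$. The optimal profit rate is $\lambda(\ln3)/8-(\Gamma+o(1))\Lambda$.

### 1.2 Related work

The static model is that of Liu, Ma, and Xiao (2026), a two-sided version of Mussa and Rosen (1978). We use their formulas for prices and wages, and the virtual values of Myerson (1981). The $1/m^2$ loss from a finite menu in smooth static problems is classical (Wilson, 1989; Bergemann, Yeh, and Zhang, 2021).

**Pricing in queues.** Kim and Randhawa (2018) show that dynamic pricing reduces the loss in a single queue to the scale $\lambda^{1/3}$. Varma, Bumpensanti, Maguluri, and Wang (2023) obtain this order for two-sided queues with finitely many types. In their model each arrival rate responds to its own price, and the loss grows polynomially with the number of types. Here traders substitute between neighboring qualities, and a continuum of qualities costs only a factor of order $\ln^{2/3}\lambda$. Baccara, Lee, and Yariv (2020) and Loertscher, Muir, and Taylor (2022) study the trade-off between delay and match quality, mainly with two types per side.

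**Dynamic spatial matching.** Kanoria (2021) observes that time acts as a second spatial dimension in dynamic matching on a line. He derives a logarithmic lower bound by analogy with Ajtai, Komlós, and Tusnády (1984), and gives a hierarchical policy. Kanoria (2026) removes a logarithmic gap between online and clairvoyant matching on the line by making displacements at different scales cancel. Multiscale feedback also appears in Dwivedi, Feldheim, Gurel-Gurevich, and Ramdas (2019). This literature leads one to expect a logarithm in our problem. Our contribution is the exact constant and its attainment by incentive compatible menus. We know of no earlier exact constant for online matching in this logarithmic regime.

**Exact constants in static matching.** Ambrosio, Stra, and Trevisan (2019) find the constant for planar random matching with quadratic cost. Armegioiu, Goldman, Grotto, and Trevisan (2026) treat general power costs through a martingale control problem indexed by scale. Our equation (2) expresses the same idea. Their problem is offline and isotropic, whereas ours is online, with a cost that is quadratic in mismatch and linear in delay, and we do not use their results. Our lower bound is a Bellman function argument in the tradition of Burkholder (1984).

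## 2 Preliminaries

**Types and arrivals.** Qualities lie in $[0,\bar q]$. The technological cost $c$ is continuous and strictly increasing, with $c(0)=0$. A *contact quality* is one at which $c$ equals its greatest convex minorant.

Consumers and providers arrive by independent Poisson processes, each of rate $\lambda$, to an initially empty market. Each trader has an independent private *rank* $x$, uniform on $[0,1]$. A consumer values quality $q$ at $\theta(x)q$, and a provider produces it at cost $\mu(x)c(q)$. The functions $\theta,\mu$ are continuous and nonnegative, with $\theta$ strictly decreasing and $\mu$ strictly increasing. Utility is quasilinear. Waiting costs every trader $1$ per unit of time, which is a choice of time unit. Arrival times are exogenous and observed.

**Mechanisms.** Each trader reports a rank on arrival. At any time, using past reports and its own randomness, the platform may do either of the following.

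- Match a present consumer and a present provider. The provider produces some quality $q'$, the consumer receives some $q\le q'$, and both leave.
- Dismiss a trader, discarding anything she has produced.

We call these decisions a *matching rule*. A *mechanism* adds transfers. We require that expected transfers and waiting times be finite, that truthful reporting be a Bayesian equilibrium, and that each trader's expected utility, given her rank and arrival time, be nonnegative.

A *menu policy* is a special mechanism. At each time it posts finitely many qualities, each with a price and a wage. An arriving trader takes her favorite offer or leaves. She is later matched with a trader who chose the same quality, and her waiting cost is reimbursed. Her choice therefore depends only on the posted menu.

**Objectives.** For the traders who arrive in $[0,H]$, profit is their total net payment. Welfare is their total value minus their production and waiting costs. The *rate* of an objective is the $\limsup$ of its expectation divided by $H$, as $H\to\infty$. To treat both objectives together, set
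$$(\varphi,\psi)=\big((x\theta)',(x\mu)'\big)\ \text{ for profit},\qquad(\varphi,\psi)=(\theta,\mu)\ \text{ for welfare}.$$
Let
$$\sigma(x)=\max_q\{\varphi(x)q-\psi(x)c(q)\}.$$
Let $q^*(x)$ be the largest maximizer, and put $c^*=c\circ q^*$. Throughout, we assume the following for the objective in question.

- **(A1)** $\varphi,\psi\in C^1[0,1]$ and $\varphi'<0<\psi'$.
- **(A2)** $\sigma(1)=0$. This holds, for example, if the lowest consumer value is zero.
- **(A3)** Finitely many points split $[0,1]$ into open intervals on each of which $q^*$ and $c^*$ extend to $C^1$ functions on the closure.

Assumption (A3) allows pooling and jumps, and $c$ need not be convex. Note that $\psi(x)>\psi(0)\ge0$ for $x>0$.

**The benchmark.** Since $q^*$ is monotone (Proposition 2.1), the optimal static value is $\mathrm{OPT}=\int_0^1\sigma$. The *loss* of a mechanism is $\lambda\,\mathrm{OPT}$ minus its rate. Define
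$$a=|\varphi'\,q^{*\prime}|,\qquad b=|\psi'\,c^{*\prime}|,\qquad k=\frac{ab}{a+b},\qquad\Gamma=\Big(\frac2{\pi^4}\Big)^{1/3}\int_0^1k^{1/3},$$
with $k=0$ where $ab=0$. Giving a consumer the quality meant for a rank at a small distance $\delta$ costs about $a\delta^2/2$. For a provider the cost is about $b\delta^2/2$. A gap $\delta$ between two partners, split optimally between them, costs about $k\delta^2/2$.

**Proposition 2.1.** *The function $q^*$ is nonincreasing, $q^*(x)$ is a contact quality for $x>0$, and $\sigma'=\varphi'q^*-\psi'c^*$ almost everywhere. Moreover, $\Gamma=0$ if and only if a finite static menu is optimal.*

The proof appears in Appendix A.1.

## 3 The Optimal Loss

**Theorem 3.1.** *Assume (A1)–(A3) for profit or for welfare, and let $\lambda\to\infty$.*

1. *Every mechanism has loss at least $(\Gamma-o(1))\Lambda$, uniformly over mechanisms.*
2. *If $m=m(\lambda)$ satisfies $m/(\lambda/\ln\lambda)^{1/3}\to\infty$, there are menu policies with loss at most $(\Gamma+o(1))\Lambda$. Each uses a fixed set of at most $m$ positive qualities, all of them contact qualities.*

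This section introduces the function behind both parts and then gives the lower bound. Section 4 gives the policy.

### 3.1 The cost across resolutions

The following informal picture motivates the proofs. Let $u$ be the net queue per unit of rank, averaged at some resolution. Refining the resolution adds a mean-zero increment to $u$. In suitable units, prices can hold the variance of this increment to $V$ per unit of log-resolution, at a distortion cost of $k/(2\pi^2V)$. At the finest resolution the platform pays $|u|$ for waiting. With $\tau$ units of log-resolution remaining, the optimal cost $g$ should then satisfy
$$g_\tau=\min_{V>0}\Big\{\frac V2g_{uu}+\frac k{2\pi^2V}\Big\},\qquad g(u,0)=|u|.$$

**Lemma 3.2.** *For $u\in\mathbb R$ and $\tau,k>0$, let*
$$g(u,\tau;k)=\frac2\pi\Big(s+u\arctan\frac us\Big),\qquad s=\Big(\frac{9k\tau^2}{4\pi}\Big)^{1/3}.\tag{1}$$
*Then $g_{uu}>0$ and*
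$$\pi g_\tau=\sqrt{k\,g_{uu}}.\tag{2}$$
*Moreover, $g(0,\tau;k)=(18k\tau^2/\pi^4)^{1/3}$ and*
$$\max\{|u|,g(0,\tau;k)\}\le g(u,\tau;k)\le|u|+g(0,\tau;k).$$
*Every partial derivative of positive order is bounded when $(\tau,k)$ ranges over a compact subset of $(0,\infty)^2$.*

The proof appears in Appendix A.2. Note that $\int_{\{k>0\}}g(0,1;k(x))\,dx=9^{1/3}\Gamma$.

### 3.2 A lower bound for all mechanisms

We first remove incentives from the problem. Let $z(q)=\sup\{x:q^*(x)\ge q\}$, with $\sup\emptyset=0$. This is the optimal static trading distribution. When a consumer receives quality $q$, give her and her partner the *target* $z=z(q)$. Give a dismissed trader the target $z=1$.

The *distortion* of a consumer with rank $x$ and target $z$ is
$$d=\int_{[x,z]}|\varphi'(\xi)|\int_{[\xi,z]}|q^{*\prime}(\xi')|\,d\xi'\,d\xi,\tag{3}$$
where $[x,z]$ is the interval between $x$ and $z$ in either order. For a provider, replace $\varphi,q^*$ by $\psi,c^*$. Let $D_H$ be the total distortion of the traders who have left by time $H$, and let $W_t$ be the number of traders present at time $t$. The *cost* of a matching rule is
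$$\liminf_{H\to\infty}\frac1H\,\mathbb E\Big[D_H+\int_0^HW_t\,dt\Big].$$

**Lemma 3.3.** *The loss of a mechanism is at least the cost of its matching rule.*

**Proposition 3.4.** *Every matching rule has cost at least $(\Gamma-o(1))\Lambda$, uniformly over rules.*

Together these give part 1 of Theorem 3.1. The proof of the proposition uses a convex potential that random arrivals push upward. The platform can lower the potential by mismatching traders, and it chooses when to do so. We handle this freedom by giving each waiting trader a credit that covers the largest net gain from mismatching her. The proofs appear in Appendices A.3 and A.4.

## 4 Asymptotically Optimal Menus

Let $z_0=\sup\{x:q^*(x)>0\}$. If $z_0=0$, the empty menu has zero loss, so assume $z_0>0$. The policy has parameters $\eta\in(0,1)$ and integers $M\ge3$ and $K\ge1$.

**Step 1: Quality discretization.** Split $(0,z_0)$ into $N=N(\eta)$ intervals, called *blocks*, on each of which $q^*,c^*$ are $C^1$ and $a,b$ vary by at most $\eta$. For each block put
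$$\bar a=\sup a+\eta,\qquad\bar b=\sup b+\eta,\qquad\bar k=\frac{\bar a\bar b}{\bar a+\bar b},\qquad\alpha=\frac{\bar b}{\bar a+\bar b}.$$
Then $\bar a\alpha^2+\bar b(1-\alpha)^2=\bar k$. Set
$$T=K\ln M,\qquad L=(\lambda T^2)^{1/3},\qquad\varepsilon=\sqrt K/L,$$
and remove the rightmost length $\varepsilon$ from the last block.

Make each block the root of a tree of depth $K$, in which every internal node $v$ is an interval divided into $M$ equal children $v1,\dots,vM$. Write $|v|$ for the length of $v$. Leaf $\ell$ offers the quality $q_\ell$ given by $q^*$ at its midpoint.

**Step 2: Measuring imbalance.** Every accepted trader belongs to a leaf. Within a leaf, traders are matched in order of arrival as soon as a partner is available. Let $n_v$ be the number of waiting consumers minus the number of waiting providers in the leaves below $v$. For $v$ of depth $r$, define
$$B_v=\frac{n_v}{L|v|},\qquad\tau_v=\eta+1-\frac rK.$$
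For internal $v$, define also
$$Y_v=\sqrt K\,(B_{vi}-B_v)_{i=1}^M,\qquad\widehat Y_v=Y_v\min\{1,K^{1/12}/|Y_v|\}.$$
The coordinates of $Y_v$ sum to zero.

**Step 3: Choosing market shares.** Let $A$ be the positive square root of the Laplacian of the $M$-vertex path, restricted to zero-sum vectors. For internal $v$, put
$$\delta_v=\frac{\varepsilon M}{|v|},\qquad\gamma_v=\gamma(B_v,\tau_v),\qquad\gamma(u,\tau)=\Big(\frac{\pi g_\tau(u,\tau;\bar k)}{\bar k}+\eta\Big)\ln M.$$
Let $\rho_v$ be the function that equals the $i$th coordinate of $-\delta_v\gamma_vA\widehat Y_v$ on child $vi$ and vanishes outside $v$. Let $\rho=\sum_v\rho_v$. On each block $R$, let $\rho^\circ=-\varepsilon\operatorname{sign}(n_R)$. The shares of arriving consumers and providers directed to leaf $\ell$ are, respectively,
$$\int_\ell(1+\rho^\circ+\alpha\rho)\qquad\text{and}\qquad\int_\ell\big(1-(1-\alpha)\rho\big).\tag{4}$$

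**Step 4: Menu recovery.** Number all leaves from left to right. Let $t^C_\ell,t^P_\ell$ be the sums of the shares (4) up to leaf $\ell$. Write $\Delta q_\ell=q_\ell-q_{\ell+1}$ and $\Delta c_\ell=c(q_\ell)-c(q_{\ell+1})$, with quality zero after the last leaf. Post
$$p_\ell=\sum_{i\ge\ell}\Delta q_i\,\theta(t_i^C),\qquad w_\ell=\sum_{i\ge\ell}\Delta c_i\,\mu(t_i^P).$$
A trader wants increment $i$ exactly when her rank is below her side's threshold, so self-selection produces the shares (4). If several leaves have the same quality, the platform assigns the trader to one of them at random, in proportion to their shares.

**Proposition 4.1.** *Fix $\eta$ and $M$, and let $K\to\infty$ with $\lambda\ge(NM^K)^3$. For large $K$ the policy is well defined, and its loss is at most*
$$\Big(\sum_{R}|R|\big(g(0,1+\eta;\bar k)+\eta\bar k\big)+\frac{C_\eta}{\sqrt{\ln M}}+o(1)\Big)L+O(\lambda M^{-2K}).$$
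*The sum is over blocks, the error terms are uniform in $\lambda$, and $C_\eta$ does not depend on $M$.*

The proof appears in Appendix B.

To obtain part 2 of Theorem 3.1, take the largest $K$ with $NM^K\le\min\{m,\lambda^{1/3}\}$. Then $T\sim\frac13\ln\lambda$, so $L\sim9^{-1/3}\Lambda$, and $\lambda M^{-2K}=o(\Lambda)$. Let $\lambda\to\infty$, then $M\to\infty$, then $\eta\to0$. The sum over blocks tends to $9^{1/3}\Gamma$. A diagonal choice of the parameters gives the claim.

## 5 Limited Menus and Market Thickness

**Theorem 5.1.** *Assume (A1)–(A3) and $\Gamma>0$. Among mechanisms that deliver qualities from a fixed set of at most $m$ positive qualities, chosen by the platform, the infimum loss is $\Theta(\lambda/m^2+\Lambda)$. This holds uniformly for $m\ge1$ and large $\lambda$, and menu policies achieve this order.*

Thus $(\lambda/\ln\lambda)^{1/3}$ is the critical menu size. With asymptotically fewer qualities, the loss has a larger order than $\Lambda$. With asymptotically more, even the optimal constant is attainable.

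**Corollary 5.2.** *Under the same assumptions, consider mechanisms with loss $(\Gamma+o(1))\Lambda$ for which $\overline W=\lim_HH^{-1}\int_0^H\mathbb EW_t\,dt$ exists. Then $\overline W=(\frac23+o(1))\Gamma\Lambda$.*

Both proofs appear in Appendix C.

## 6 Conclusion and Discussion

Under (A1)–(A3), we have found the leading cost of clearing a quality-differentiated market with random arrivals. Menus on contact qualities attain it, and the size of the market determines how many qualities they need.

The error terms in our proofs vanish only at logarithmic speed, so the formula need not be accurate at moderate $\lambda$. Several cases remain open. With irregular types, rationing can improve on the static menu benchmark itself. Private waiting costs would add a second dimension to screening. It would also be interesting to find the constant for a platform that knows all future arrivals.

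## References

- M. Ajtai, J. Komlós, and G. Tusnády (1984). On optimal matchings. *Combinatorica* 4.
- L. Ambrosio, F. Stra, and D. Trevisan (2019). A PDE approach to a 2-dimensional matching problem. *Probability Theory and Related Fields* 173.
- V. Armegioiu, M. Goldman, F. Grotto, and D. Trevisan (2026). Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717.
- M. Baccara, S. Lee, and L. Yariv (2020). Optimal dynamic matching. *Theoretical Economics* 15.
- D. Bergemann, E. Yeh, and J. Zhang (2021). Nonlinear pricing with finite information. *Games and Economic Behavior* 130.
- D. Burkholder (1984). Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability* 12.
- R. Dwivedi, O. Feldheim, O. Gurel-Gurevich, and A. Ramdas (2019). The power of online thinning in reducing discrepancy. *Probability Theory and Related Fields* 174.
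- Y. Kanoria (2021). Dynamic spatial matching. arXiv:2105.07329.
- Y. Kanoria (2026). Near-clairvoyant dynamic two-sided matching on the line. arXiv:2611.39087.
- J. Kim and R. Randhawa (2018). The value of dynamic pricing in large queueing systems. *Operations Research* 66.
- Y. Liu, M. Ma, and M. Xiao (2026). Two-sided screening in quality-differentiated markets. arXiv:2611.06097.
- S. Loertscher, E. Muir, and P. Taylor (2022). Optimal market thickness. *Journal of Economic Theory* 200.
- S. Meyn and R. Tweedie (1993). Stability of Markovian processes III. *Advances in Applied Probability* 25.
- M. Mussa and S. Rosen (1978). Monopoly and product quality. *Journal of Economic Theory* 18.
- R. Myerson (1981). Optimal auction design. *Mathematics of Operations Research* 6.
- S. M. Varma, P. Bumpensanti, S. T. Maguluri, and H. Wang (2023). Dynamic pricing and matching for two-sided queues. *Operations Research* 71. arXiv:1911.02213.
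- R. Wilson (1989). Efficient and competitive rationing. *Econometrica* 57.

## A Omitted Proofs in Sections 2 and 3

### A.1 Proof of Proposition 2.1

For $x>0$, the maximizers defining $\sigma(x)$ are those of $(\varphi(x)/\psi(x))q-c(q)$. Each is a point at which a line supports $c$ from below, so it is a contact quality. The ratio $\varphi/\psi$ strictly decreases while it is positive, and afterward the only maximizer is $0$. Hence $q^*$ is nonincreasing, and the maximizer is unique outside a countable set. The function $\sigma$ is Lipschitz, and the envelope theorem gives its derivative.

Comparing this derivative with that of $\varphi q^*-\psi c^*$ gives $\varphi q^{*\prime}=\psi c^{*\prime}$. Both $\varphi$ and $\psi$ are positive where $x>0$ and $q^*(x)>0$. So $k>0$ exactly where $q^{*\prime}\ne0$, and $\Gamma=0$ exactly when $q^*$ is a step function. Every optimal static assignment equals $q^*$ almost everywhere, which proves the last claim. ∎

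### A.2 Proof of Lemma 3.2

Differentiating (1) gives
$$g_{uu}=\frac{4s^3}{\pi(u^2+s^2)^2},\qquad g_\tau=\frac{2s^2s_\tau}{\pi(u^2+s^2)},\qquad s\,s_\tau^2=\frac k\pi,$$
and (2) follows. The bounds follow from
$$\max\{0,\tfrac\pi2|u|-s\}\le u\arctan(u/s)\le\tfrac\pi2|u|.$$
As a function of $(u,s)$, $g$ is homogeneous of degree one and extends smoothly to $\{s\ge0\}\setminus\{(0,0)\}$. Its derivatives of order $n\ge1$ are therefore $O((|u|+s)^{1-n})$. ∎

### A.3 Proof of Lemma 3.3

Write $q_i$ for the quality that trader $i$ receives or produces. Among traders arriving in $[0,H]$, the expected objective is at most
$$\mathbb E\Big[\sum_{\text{consumers}}\varphi(x_i)q_i-\sum_{\text{providers}}\psi(x_i)c(q_i)-\int_0^HW_t\,dt\Big].\tag{5}$$
For welfare this is immediate. For profit, fix an arrival time. Waiting costs do not depend on type, so Myerson's envelope argument applies. With individual rationality, it shows that a consumer's expected utility is at least $\mathbb E[(\theta-\varphi)q]$ and a provider's is at least $\mathbb E[(\psi-\mu)c(q)]$. Subtracting these utilities from welfare gives (5).

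Since $\psi\ge0$, expression (5) weakly increases if each provider's quality is lowered to her partner's, or to zero if she is dismissed. Let
$$U(x)=\int_x^1|\varphi'|q^*,\qquad V(x)=\int_x^1\psi'c^*.$$
By (A2) and Proposition 2.1, $U+V=\sigma$. Consider a pair with ranks $x,x'$, quality $q$, and target $z=z(q)$. Since $U(z)+V(z)\ge\varphi(z)q-\psi(z)c(q)$,
$$U(x)+V(x')-\varphi(x)q+\psi(x')c(q)\ge\int_x^z|\varphi'|(q^*-q)+\int_{x'}^z\psi'(c^*-c(q)).$$
We have $q^*\ge q$ to the left of $z$ and $q^*<q$ to its right. So both oriented integrals are nonnegative, and $|q^*(\xi)-q|\ge\int_{[\xi,z]}|q^{*\prime}|$. The same holds for $c^*$. The right side is therefore at least the sum of the two distortions. Similarly, $U(x)$ or $V(x)$ is at least the distortion of a dismissed trader.

The sum of $U$ over arriving consumers and $V$ over arriving providers has expectation $\lambda H\,\mathrm{OPT}$. Each trader still present at time $H$ contributes at most a constant $C$ to the sums in (5). Hence (5) is at most
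$$\lambda H\,\mathrm{OPT}-\mathbb E\Big[D_H+\int_0^HW_t\,dt\Big]+C\,\mathbb EW_H.$$
Finally, $\mathbb EW_t\ge\mathbb EW_H-2\lambda(H-t)$. For every $0<t_0\le H$ this gives
$$\mathbb EW_H\le\frac1{t_0}\int_0^H\mathbb EW_t\,dt+2\lambda t_0.\tag{6}$$
Substitute (6), divide by $H$, and let $H\to\infty$ and then $t_0\to\infty$. ∎

### A.4 Proof of Proposition 3.4

We construct a potential and prove an inequality for it in every state. We then add the credits and account for departures and arrivals.

**Setup.** Assume $\Gamma>0$ and fix $\eta\in(0,1/2)$. Choose the following.

- A finite union $I\subset(0,1)$ of disjoint closed intervals on which $q^*,c^*$ are $C^1$ and $a,b>0$.
- Smooth $\zeta,\chi:\mathbb R\to[0,1]$, with $\chi$ supported in the interior of $I$ and $\chi=1$ on a neighborhood of $\operatorname{supp}\zeta$. We take $I$ and $\zeta$ so that $\int\zeta k^{1/3}\ge(1-\eta)\int k^{1/3}$.
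- A smooth $\tilde k>0$ with $(1-\eta)k\le\tilde k\le k$ on $I$.
- A smooth $\beta$, compactly supported in $(0,1)$, that rises monotonically to $1$ on $[0,\eta]$, equals $1$ on $[\eta,1-\eta]$, and then falls monotonically.

Constants and $o(1)$ terms may depend on these choices, but not on the state or the rule. In this proof, set
$$y_0=\lambda^{-1/3}\ln^6\lambda,\qquad y_1=1/\ln\lambda,\qquad T=\ln(y_1/y_0),\qquad L=(\lambda T^2)^{1/3}.$$
Then $L\sim9^{-1/3}\Lambda$, and $Ly_0\ge T^6$ for large $\lambda$. On the half-plane $\{(x,y):y>0\}$ use the coordinate $\tau=\ln(y/y_0)/T$, so that $dy=Ty\,d\tau$. Put $\omega=\zeta(x)\beta(\tau)$, which is supported in $S=\operatorname{supp}\zeta\times[y_0,y_1]$. Write $g$ for $g(u,\tau;\tilde k(x))$. Double integrals are in $dx\,dy$ unless marked otherwise.

Let $P_y(t)=y/(\pi(y^2+t^2))$ be the Poisson kernel. We use
$$\int P_y^2=\frac1{2\pi y},\qquad|P_y'(t)|\le\frac1{y^2+t^2},\qquad\int|P_y''|\le\frac C{y^2}.$$
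We also use Plancherel's identity $\iint y|\nabla(P_y*f)|^2=\frac12\|f\|_2^2$.

**An identity for harmonic functions.** Let $u$ be harmonic. Let $\Psi(u,x,\tau)$ be smooth and vanish for $(x,\tau)$ outside a compact set. Then
$$\iint y\,\Psi_{uu}|\nabla u|^2=\iint\big(\Psi_\tau+T^{-1}\Psi_{\tau\tau}+Ty^2\Psi_{xx}\big)\,dx\,d\tau,\tag{7}$$
where all partial derivatives are evaluated at $u=u(x,y)$.

To see this, let $F=y\Psi$, and let $\nabla F,\Delta F$ denote derivatives in $(x,y)$ at fixed $u$. The Laplacian of $F(u(x,y),x,y)$ is $F_{uu}|\nabla u|^2+2\nabla F_u\cdot\nabla u+\Delta F$. The divergence of $(\nabla F)(u(x,y),x,y)$ is $\nabla F_u\cdot\nabla u+\Delta F$. Both integrate to zero, so $\iint F_{uu}|\nabla u|^2=\iint\Delta F$, which is (7). On $S$ we have $Ty^2=O(1/T)$.

**The potential.** Consider a state with $W$ traders. Let $X(\xi)$ be the number of present consumers with rank at most $\xi$, minus the corresponding number of providers. Define the harmonic function
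$$u(x,y)=\frac1L\int P_y'(x-\xi)\chi(\xi)X(\xi)\,d\xi.$$
A consumer of rank $\xi$ contributes a function $e_\xi$ to $u$, and a provider contributes $-e_\xi$. Integrate by parts, and recall that $\chi'$ vanishes near $\operatorname{supp}\zeta$. This gives $e_\xi=(\chi(\xi)P_y(x-\xi)+O(y))/L$ on $S$. Hence, on $S$,
$$|e_\xi|\le\frac C{Ly},\qquad\int_0^1e_\xi^2\,d\xi=\frac{1+o(1)}{2\pi yL^2},\qquad\int_{\operatorname{supp}\zeta}|u|\,dx\le(1+o(1))\frac WL.\tag{8}$$

Define $G(u,x,\tau)$ by $G_{uu}=2\pi\omega g_\tau$, with $G=G_u=0$ at $u=0$. Then $G_u=4\omega ss_\tau\arctan(u/s)$ is bounded, as are all its derivatives. The potential and its gradient with respect to $X$ are
$$\Phi=T\iint G(u,x,\tau),\qquad h(\xi)=\frac TL\,\chi(\xi)\iint G_u\,P_y'(x-\xi).$$

**The main inequality.** We claim that in every state
$$W+\lambda\int_0^1\big[\Phi(u+e_\xi)+\Phi(u-e_\xi)-2\Phi(u)\big]d\xi-\lambda\int_I\frac{h^2}{2(1+\eta)k}\ \ge\ \Gamma_\eta L-o(L+W),\tag{9}$$
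where
$$\Gamma_\eta=\big((1-\eta)^{2/3}-\eta^{2/3}\big)\int\zeta\,g(0,1;\tilde k)\,dx.$$

By Taylor's formula, (8), and $\lambda T^2=L^3$, the second term of (9) equals
$$L\iint\omega g_\tau\,dx\,d\tau+o(L).\tag{10}$$

For the third term, take $j\in L^2(I)$ and let $J=P_y*(\chi j)$. With $\nabla^\perp J=(-J_y,J_x)$ we have $J_x=\operatorname{div}(y\nabla^\perp J)$. Therefore
$$\frac LT\int hj=\iint G_uJ_x=-\iint y\Big(G_{uu}\nabla u+\Big(G_{ux},\frac{G_{u\tau}}{Ty}\Big)\Big)\cdot\nabla^\perp J.$$
By Cauchy–Schwarz and Plancherel, the second vector contributes at most $CT^{-1/2}\|j\|_2$. By (2), $G_{uu}=2\omega(\tilde kg_{uu})^{1/2}$. So the first vector contributes at most
$$\iint y\omega\tilde k|\nabla J|^2+\iint y\omega g_{uu}|\nabla u|^2.$$

Apply (7) to the harmonic function $J$ with $\Psi=\omega\tilde kJ^2/2$. The positive part of $\beta'$ has integral one, $J^2\le P_y*j^2$, and $P_y*(\zeta\tilde k)\to\zeta\tilde k$ uniformly as $y\to0$. Hence
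$$\iint y\omega\tilde k|\nabla J|^2\le\frac12\int_I(k+o(1))j^2.$$
Since $k$ is bounded below on $I$, for large $\lambda$ we obtain
$$\frac LT\int hj-\frac{1+\eta}2\int_Ikj^2\le\iint y\omega g_{uu}|\nabla u|^2+o(1).$$
Take $j=Lh/((1+\eta)Tk)$ and multiply by $L$:
$$\lambda\int_I\frac{h^2}{2(1+\eta)k}\le L\iint y\omega g_{uu}|\nabla u|^2+o(L).\tag{11}$$

Now apply (7) to $u$ with $\Psi=\omega g$. By (8) and Lemma 3.2,
$$\iint y\omega g_{uu}|\nabla u|^2=\iint(\omega g_\tau+\zeta\beta'g)\,dx\,d\tau+o(1+W/L).$$
Where $\beta'>0$ we have $g\le|u|+g(0,\eta;\tilde k)$. Where $\beta'<0$ we have $g\ge g(0,1-\eta;\tilde k)$. Thus
$$\iint\zeta\beta'g\,dx\,d\tau\le(1+o(1))W/L-\Gamma_\eta.$$
Combining this with (10) and (11) proves (9).

**Credits.** Divide the line into cells of length $y_0$. *Tag* a trader if, just before she arrives, her cell contains fewer than $T^3Ly_0$ present traders. Each cell then holds at most $T^3Ly_0+1$ tagged traders. It follows that
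$$\sum_{i\text{ tagged}}|P_y'(x-x_i)|\le CT^3L/y\qquad(y\ge y_0).$$
The ranks at which an arrival would be untagged have measure at most $W/(T^3L)$.

The kernel bounds give
$$|h|\le CT^2/L,\qquad|h'|\le CT/(Ly_0)=o(1),\qquad h=0\text{ outside }\operatorname{supp}\chi.\tag{12}$$
Suppose that $X$ changes by a function $f$, and write $\|f\|=\int_I|f|$. For each $y$, the function $u$ changes by at most $C\|f\|/(Ly)$ in $L^1(dx)$. Since $G_{uu}$ is bounded, the change in $h$ satisfies
$$\sup|\Delta h|\le\frac{CT}{(Ly_0)^2}\|f\|,\qquad\sum_{i\text{ tagged}}|\Delta h(x_i)|\le\frac{CT^4}{Ly_0}\|f\|.\tag{13}$$

Let $a_i=a(x_i)$ for a consumer and $a_i=b(x_i)$ for a provider. A tagged trader holds the credit
$$\Theta_i=\frac{h(x_i)^2}{2(1+\eta)a_i},$$
computed in the current state and read as zero if $x_i\notin I$. An untagged trader holds the constant credit $C_1T^4/L^2$, where $C_1$ is chosen so that this bounds every tagged credit. Let $\Xi=\Phi-\sum_i\Theta_i$, summing over present traders. We process simultaneous events one at a time, with any arrival first.

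**Departures.** Consider a match or a dismissal, with target $z$. For each departing trader let $\delta_i=|[x_i,z]\cap I|$, and let $\delta=\sum_i\delta_i$. On $I$, the change in $X$ is a sum of signed indicators of the intervals $[x_i,z]$. By (12), $h$ varies by at most $o(1)\delta_i$ on $[x_i,z]$. Together with the first bound in (13), this gives
$$\Delta\Phi\ge-\sum_i|h(x_i)|\delta_i-o(1)\delta^2.$$
By (12) and (13), the credits of the remaining traders rise in total by at most $C(T^2/L)\,T^4\delta/(Ly_0)\le C\delta/L$. The departing traders' credits disappear. So
$$\Delta\Xi\ge\sum_i\big(\Theta_i-|h(x_i)|\delta_i\big)-o(1)\delta^2-C\delta/L.$$

Restricting both integrals in (3) to $I$ shows that
$$d_i\ge\kappa\delta_i^2\tag{14}$$
for a constant $\kappa>0$. By uniform continuity there is also $r>0$ with the following property. If $x_i\in\operatorname{supp}\chi$ and $\delta_i\le r$, then $[x_i,z]\subset I$ and $(1+\eta)a_i\delta_i^2/2\le(1+2\eta)d_i$. In that case, completing the square gives
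$$\Theta_i-|h(x_i)|\delta_i\ge-(1+2\eta)d_i.$$
In every other case, $h(x_i)=0$ or $\delta_i>r$, so $|h(x_i)|\delta_i\le o(1)\delta_i^2$. Using (14) to absorb the errors, we conclude that for large $\lambda$ each departure event satisfies
$$\Delta\Xi\ge-(1+3\eta)\sum_id_i-C/L^2.\tag{15}$$

**Arrivals.** Arrivals change $u$ by $+e_\xi$ and by $-e_\xi$, each at rate $\lambda\,d\xi$. Their contribution to the drift of $\Phi$ is the second term of (9). They affect the credits in two ways.

First, the newcomer receives a credit. Her arrival changes $h$ by at most $CT/(L^2y_0)$, by (8), and so changes $h^2$ by $O(L^{-2})$. Since $1/a+1/b=1/k$, new credits accrue at a rate of at most
$$\lambda\int_I\frac{h^2}{2(1+\eta)k}+\frac{C\lambda}{L^2}+2\lambda\,\frac W{T^3L}\,\frac{C_1T^4}{L^2}=\lambda\int_I\frac{h^2}{2(1+\eta)k}+o(L+W).$$

Second, the credits of tagged traders already present change. For such a trader, let $f(t)$ be the value of $h(x_i)$ at $u+te_\xi$. The two signs together change her credit by a bounded multiple of $f(1)^2+f(-1)^2-2f(0)^2$. For $n=0,1,2$ and all $t$,
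$$|f^{(n)}(t)|\le\frac{CT}L\iint_S|e_\xi|^n|P_y'(x-x_i)|.$$
Since $\iint_S|P_y'|\le CT$, Cauchy–Schwarz gives
$$|(f^2)''|\le\frac{CT^3}{L^2}\iint_Se_\xi^2\,|P_y'(x-x_i)|.$$
By (8), the integral of this bound over $\xi$ is at most $CT^3/(L^4y_0)$. The total drift of existing credits is thus at most $C\lambda WT^3/(L^4y_0)=CWT/(Ly_0)=o(W)$.

By (9), the drift of $\Xi$ due to arrivals is therefore at least $\Gamma_\eta L-W-o(L+W)$.

**Conclusion.** The expected number of departure events by time $H$ is at most $2\lambda H$, and $\lambda/L^2=o(L)$. The compensation formula for Poisson arrivals, together with (15), gives
$$\mathbb E\,\Xi_H\ge(\Gamma_\eta-o(1))LH-(1+o(1))\int_0^H\mathbb EW_t\,dt-(1+3\eta)\,\mathbb ED_H.$$
Also $\Xi_H\le\Phi\le C_\lambda W_H$, and (6) removes this term as in Appendix A.3. The cost of the rule is therefore at least $(\Gamma_\eta-o(1))L/(1+3\eta)$. Since $\Gamma_\eta\to9^{1/3}\Gamma$ as $\eta\to0$, the proposition follows. ∎

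## B Omitted Proofs in Section 4

### Proof of Proposition 4.1

We compute stationary moments at each node, and then bound the waiting cost and the cost of moving prices. The notation is that of Section 4, and $g$ is evaluated at the $\bar k$ of the relevant block. Constants may depend on $\eta$ and $M$, except that $C_\eta$ does not depend on $M$. All $o(1)$ terms refer to $K\to\infty$ and are uniform over nodes and over $\lambda\ge(NM^K)^3$.

**Feasibility.** We have
$$\delta_v\le C\varepsilon M^K=O(K^{-1/6}),\qquad\lambda\varepsilon^2=\frac L{K\ln^2M},\qquad\eta\ln M\le\gamma\le C_\eta\ln M.\tag{16}$$
The numbers $\delta_v$ grow geometrically with depth, so $|\rho|=O(K^{-1/12})$. The shares (4) are therefore $(1+o(1))|\ell|$. Each $\rho_v$ has integral zero, so the shares on either side sum to at most $(z_0-\varepsilon)(1+\varepsilon)\le1$. The leaf counts $(n_\ell)$ form an irreducible Markov chain with bounded rates. Let $\mathcal L$ be its generator.

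**The matrix $A$.** Its eigenvalues are $2\sin(\pi i/(2M))$ for $1\le i<M$. Hence
$$S_M:=\frac{\operatorname{tr}A^{-1}}M=\frac{\ln M}\pi+O(1),\qquad\frac{\operatorname{tr}A}M\le2,$$
with an absolute implied constant. The matrix commutes with reversal of coordinates. Because $A^2$ is the path Laplacian, every zero-sum vector $f$ satisfies
$$\sum_i(f_1+\dots+f_i)^2=\langle f,A^{-2}f\rangle.\tag{17}$$

**Dynamics at a node.** Fix an internal node $v$ and put $\nu=\lambda\varepsilon\delta_v$. An arrival in child $i$ moves $Y_v$ by $\pm\delta_v(\mathbf e_i-\mathbf 1/M)$ and moves $B_v$ by $\pm\delta_v/(M\sqrt K)$. Such arrivals have total rate $(2+o(1))\nu/\delta_v^2$. Their net rate, consumers minus providers, is $\lambda\int_{vi}(\rho^\circ+\rho)$.

Strict descendants of $v$ contribute zero to this integral. Its strict ancestors and $\rho^\circ$ contribute a function that is constant on $v$ and of size $O(K^{1/12}\delta_v)$. Consequently,
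$$\mathcal LY_v=-\nu\gamma_vA\widehat Y_v,\qquad\mathcal LB_v=\nu\,O(K^{-5/12}).\tag{18}$$

For even $p\ge2$, Taylor's formula now gives
$$\nu^{-1}\mathcal L|Y_v|^p\le-p\gamma_v|Y_v|^{p-2}\langle Y_v,A\widehat Y_v\rangle+C(1+|Y_v|^{p-2})\le C-\kappa|Y_v|^{p-1},\tag{19}$$
where $C$ and $\kappa>0$ depend on $p$. A root count has drift $-\lambda|R|\varepsilon\operatorname{sign}(n_R)$, so $n_R^p$ satisfies a similar inequality, with constants depending on $\lambda$ and $K$. The root counts and the vectors $Y_v$ determine the state linearly.

We use the Foster–Lyapunov criterion (Meyn and Tweedie, 1993) in the following form. Suppose an irreducible countable chain with bounded rates satisfies $\mathcal LV\le C-f$, where $V,f\ge0$ and $f$ has finite sublevel sets. Then the chain has a unique stationary law, under which $f$ is integrable.

Summing our inequalities shows that the chain has a stationary law with all moments finite. From now on, $\mathbb E$ refers to this law. Thus $\mathbb E\mathcal Lf=0$ for every $f$ of polynomial growth. In particular, (19) bounds each moment of $Y_v$ uniformly. Taking $f=Y_v$, $f=n_R$, and $f=n_R^2$ gives
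$$\mathbb E\rho_v=0,\qquad\mathbb E\rho^\circ=0,\qquad\mathbb E|n_R|\le2/\varepsilon.$$
The last bound implies $\mathbb E|B_R|=O(K^{-1/2})$.

Stationary expectations also give the rate of the policy. Starting from the empty state, the law at any time is at most a fixed multiple of the stationary law, so expectations converge by dominated convergence. The expected waiting that remains after time $H$ is at most a constant times the expectation of $W_H^2$, which is bounded in $H$.

**Second moments.** Let $f(B_v,Y_v)$ have derivatives up to order three bounded by $C(1+|Y_v|)^2$. By (18) and Taylor's formula,
$$\nu^{-1}\mathcal Lf=-\gamma_v\langle A\widehat Y_v,\nabla_Yf\rangle+\Delta_Yf+o(1)(1+|Y_v|)^2,$$
where $\Delta_Y$ is the Laplacian on zero-sum vectors. Take
$$f=\frac{F(B_v)}{2\gamma_v}\langle Y_v,QA^{-1}Y_v\rangle,$$
where $Q$ is the identity or $A^2$, and $F$ is $g_{uu}(\cdot,\tau_v)$ or $\gamma(\cdot,\tau_v)^2$. This gives
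$$\mathbb E\big[F\langle\widehat Y_v,QY_v\rangle\big]=\operatorname{tr}(QA^{-1})\,\mathbb E[F/\gamma_v]+o(1).$$
By the moment bounds, exchanging $Y_v$ and $\widehat Y_v$ changes the left side by $o(1)$. With derivatives of $g$ evaluated at $(B_v,\tau_v)$, we obtain
$$\begin{aligned}\mathbb E[g_{uu}|Y_v|^2]/M&=S_M\,\mathbb E[g_{uu}/\gamma_v]+o(1),\\\mathbb E[\gamma_v^2|\widehat Y_v|^2]/M&=S_M\,\mathbb E\gamma_v+o(1),\\\mathbb E[\gamma_v^2|A\widehat Y_v|^2]/M&\le2\,\mathbb E\gamma_v+o(1).\end{aligned}\tag{20}$$

**Waiting.** The number of waiting traders is
$$W=L\sum_\ell|\ell|\,|B_\ell|\le L\sum_\ell|\ell|\,g(B_\ell,\eta).$$
Since the coordinates of $Y_v$ sum to zero,
$$\frac1M\sum_ig\Big(B_{vi},\tau_v-\frac1K\Big)=g(B_v,\tau_v)+\frac1K\Big(\frac{g_{uu}|Y_v|^2}{2M}-g_\tau\Big)+O\Big(\frac{1+|Y_v|^3}{K^{3/2}}\Big).$$
Multiply by $|v|$ and sum over internal nodes, whose lengths total at most $K$. The sum telescopes. By (20) and the bound on $\mathbb E|B_R|$,
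$$\frac{\mathbb EW}L\le\sum_R|R|\,g(0,1+\eta)+\frac1K\sum_v|v|\,\mathbb E\Big[\frac{S_Mg_{uu}}{2\gamma_v}-g_\tau\Big]+o(1).\tag{21}$$

**Threshold shifts.** Let $j_v(x)=\int_0^x\rho_v$, which vanishes outside the interior of $v$, and let $j=\sum_vj_v$. Write $t_\ell$ for the right endpoint of leaf $\ell$. Fix a block $R$ and use the inner product $\langle f,f'\rangle_R=\sum_{\ell\subset R}|\ell|f(t_\ell)f'(t_\ell)$.

At the boundaries between the children of $v$, the values of $j_v$ are the partial sums of $-\varepsilon\gamma_vA\widehat Y_v$. Between them, $j_v$ is affine. Convexity of the square and (17) give
$$\|j_v\|_R^2\le|v|\,\varepsilon^2\gamma_v^2|\widehat Y_v|^2/M.\tag{22}$$

Let $J_v$ be the sum of $j_{v'}$ over the strict ancestors $v'$ of $v$. Then
$$\|j\|_R^2=\sum_{v\subset R}\big(\|j_v\|_R^2+2\langle j_v,J_v\rangle_R\big).$$
On $v$, the function $J_v$ is affine. Call its slope $s_v$.

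Reversing the order of the leaves inside $v$ is a symmetry of the chain, because $A$ commutes with reversal and $\alpha,\bar k$ are constant on $R$. This symmetry preserves the stationary law and $J_v$, and it changes the sign of $\langle j_v,1\rangle_R$. So the value of $J_v$ at the midpoint of $v$ contributes zero in expectation, and
$$\mathbb E\langle j_v,J_v\rangle_R\le\mathbb E\big[\|j_v\|_R\,|v|^{3/2}|s_v|\big].$$

The functions $\rho_{v'}$ are orthogonal in $L^2[0,1]$. If $v$ has depth $r$ and $v'$ has depth $r'<r$ in the same block, then $|v|\delta_{v'}=\varepsilon M^{-(r-1-r')}$. Summing over the nodes of depth $r$ in $R$ and using (20) and (16) gives
$$\sum_v|v|^3\,\mathbb Es_v^2=\sum_{r'<r}\ \sum_{v'\text{ of depth }r'}|v'|\,\varepsilon^2M^{-2(r-1-r')}\,\frac{\mathbb E[\gamma_{v'}^2|A\widehat Y_{v'}|^2]}M\le C_\eta|R|\varepsilon^2\ln M.$$
Over the same nodes, (22) and (20) give $\sum_v\mathbb E\|j_v\|_R^2\le C_\eta|R|\varepsilon^2\ln^2M$. Applying Cauchy–Schwarz at each of the $K$ depths, we find
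$$\mathbb E\|j\|_R^2\le\varepsilon^2\sum_{v\subset R}|v|\,S_M\,\mathbb E\gamma_v+C_\eta|R|K\varepsilon^2(\ln M)^{3/2}.\tag{23}$$

**The objective before waiting.** For either objective, a menu with thresholds $t^C_\ell,t^P_\ell$ earns, before waiting costs, at the rate
$$\lambda\sum_\ell\Big(\Delta q_\ell\int_0^{t_\ell^C}\varphi-\Delta c_\ell\int_0^{t_\ell^P}\psi\Big).\tag{24}$$

First set $t_\ell^C=t_\ell^P=t_\ell$. Then (24) equals $\lambda\sum_\ell\int_\ell(\varphi q_\ell-\psi c(q_\ell))$. On leaf $\ell$, the function $\sigma-\varphi q_\ell+\psi c(q_\ell)$ vanishes at the midpoint and has derivative $O(|\ell|)$, by Proposition 2.1. Also, $\sigma$ is Lipschitz and vanishes on $[z_0,1]$. So this value of (24) is at least
$$\lambda\,\mathrm{OPT}-O(\lambda M^{-2K})-O(\lambda\varepsilon^2).$$

The actual thresholds are
$$t_\ell^C=t_\ell+\alpha j(t_\ell)+\int_0^{t_\ell}\rho^\circ,\qquad t_\ell^P=t_\ell-(1-\alpha)j(t_\ell).$$
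The shifts have mean zero and are uniformly $o(1)$, and the integral of $\rho^\circ$ has size at most $\varepsilon$. Expand (24) to second order. The first-order terms vanish in expectation. At the $N$ right endpoints of blocks we have $j=0$, so these thresholds cost $O(\lambda\varepsilon^2)$. At every other threshold, for large $K$,
$$\Delta q_\ell\,(|\varphi'(t_\ell)|+o(1))\le\bar a|\ell|,\qquad\Delta c_\ell\,(\psi'(t_\ell)+o(1))\le\bar b|\ell|.$$
Recall that $\bar a\alpha^2+\bar b(1-\alpha)^2=\bar k$, and that $\mathbb E\|j\|_R^2=O(K\varepsilon^2)$ by (23). The shifts therefore cost at most
$$\lambda\sum_R\frac{\bar k}2\,\mathbb E\|j\|_R^2+O(\lambda\varepsilon^2\sqrt K).$$
By (23) and (16), this is at most
$$L\Big(\frac1K\sum_v|v|\,\frac{\bar kS_M\,\mathbb E\gamma_v}{2\ln^2M}+\frac{C_\eta}{\sqrt{\ln M}}+o(1)\Big).\tag{25}$$

**Adding the two costs.** By (2), $g_{uu}=\pi^2g_\tau^2/\bar k$. The definition of $\gamma$ then gives, in every state,
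$$\frac{S_Mg_{uu}}{2\gamma_v}+\frac{\bar kS_M\gamma_v}{2\ln^2M}-g_\tau\le\Big(\frac{\pi S_M}{\ln M}-1\Big)g_\tau+\frac{\eta\bar kS_M}{2\ln M}\le\frac{C_\eta}{\ln M}+\eta\bar k.$$
Adding the waiting cost from (21), the cost (25), and the discretization error proves the proposition. ∎

## C Omitted Proofs in Section 5

### C.1 Proof of Theorem 5.1

**Upper bound.** Fix $\eta=1/2$ and $M=3$, and take the largest $K$ with $NM^K\le\min\{m,\lambda^{1/3}\}$. If $m$ and $\lambda$ exceed a sufficiently large constant, Proposition 4.1 gives loss $O(\Lambda+\lambda/m^2)$. For smaller $m$, the empty menu has loss $\lambda\,\mathrm{OPT}=O(\lambda/m^2)$.

**Lower bound.** Theorem 3.1 gives $\Omega(\Lambda)$. For the other term, fix a nondegenerate closed interval $I$ on which $a$ is continuous and positive. Targets take at most $m+1$ values. Let $Z$ consist of these values and the endpoints of $I$. As in (14), a consumer of rank $x\in I$ has distortion at least $\kappa\operatorname{dist}(x,Z)^2$. The set $Z$ cuts $I$ into at most $m+2$ pieces, so
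$$\int_I\operatorname{dist}(x,Z)^2\,dx\ge\frac{|I|^3}{12(m+2)^2}.$$
Hence $\mathbb ED_H\ge\kappa'\lambda H/m^2-C\,\mathbb EW_H$ for some $\kappa'>0$. By (6) and Lemma 3.3, the loss is $\Omega(\lambda/m^2)$. ∎

### C.2 Proof of Corollary 5.2

Let $\bar d=\liminf_H\mathbb ED_H/H$. Lemma 3.3 gives $\bar d+\overline W\le(\Gamma+o(1))\Lambda$.

Fix $\vartheta>0$ and stretch time by the factor $\vartheta$. The matching rule becomes a rule for arrival rate $\lambda/\vartheta$, with cost $\bar d/\vartheta+\overline W$. Proposition 3.4 then gives
$$\bar d+\vartheta\overline W\ge(\vartheta^{2/3}\Gamma-o(1))\Lambda.$$
Subtracting the two inequalities yields
$$(\vartheta-1)\overline W\ge\big((\vartheta^{2/3}-1)\Gamma-o(1)\big)\Lambda.$$
Divide by $\Lambda$, let $\lambda\to\infty$, and then let $\vartheta\to1$ from each side. ∎
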